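# K-Means Clustering with Distributed Dimensions: How Fine Must the Grid Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

When the dimensions of a data set are split among several parties, the grid algorithm of Ding, Liu, Huang and Li obtains a constant approximation for $k$-means from $k$ local clusters per party. We ask how many local clusters are needed for the ratio $1+\epsilon$. For all $k\ge2$, all small $\epsilon$ and any number $T\ge 2$ of parties, the answer is $\exp(\Theta(\beta))$, where
$$\beta=\epsilon^{-2}\log\bigl(1+\epsilon\sqrt{k\log k}\bigr).$$
The resulting algorithm is optimal among all deterministic one-round protocols: every party must send $\Omega(\beta)$ bits per point. For randomized one-round protocols we prove the lower bound $\Omega(\sqrt k/\epsilon)$ for large fixed $k$, and $\Omega(1/\epsilon^2)$ for quasi-polynomial $k$. The latter also closes, up to logarithmic factors, a gap in the space complexity of $k$-means in turnstile streams.

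## 1. Introduction

The attributes of a collection of objects are often held by different owners, while a good clustering depends on all of them. Ding et al. (2016) gave a simple algorithm for this situation. Each party clusters its own columns and reports the memberships and the centers. The server replaces every point by the concatenation of its local centers, and clusters the resulting weighted *grid*. This gives the ratio $9+\epsilon$ with one deterministic message per party, and further rounds improve it to $5+\epsilon$.

The grid has a free parameter, the number $K$ of local clusters, which Ding et al. set to $k$. A finer grid costs $\log_2K$ bits per point per party. We study how large $K$ must be for the ratio $1+\epsilon$, and whether some other kind of message could be shorter.

### 1.1. Formulation

The input is an $n\times d$ matrix $P=(P_1,\dots,P_T)$ whose rows are the points. Party $l$ holds the columns $P_l$. The server must output $k\ge2$ centers and the membership of every point.

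For matrices with rows $X_x,Y_x$, let $\langle X,Y\rangle=\frac1n\sum_x\langle X_x,Y_x\rangle$ and $\|X\|^2=\langle X,X\rangle$. We write $|\cdot|$ for the length of a vector and $\mathbb E_x$ for an average over rows. A partition of $[n]$ is identified with the orthogonal projection $\Pi$ that replaces each row by the mean of its cluster. A *$k$-partition* has at most $k$ clusters, and
$$\mathrm{cost}_X(\Pi)=\|X-\Pi X\|^2=\|X\|^2-\|\Pi X\|^2 .$$

**Communication model:** In a *one-round* protocol, each party sends the server one message computed from its own columns. A randomized protocol may use shared coins, must succeed with probability $2/3$, and is charged its worst-case expected length. We regard $n$ as much larger than $d$, $k$ and $1/\epsilon$, so the main quantity is the number of bits per point per party.

**Note:** Logarithms are natural and implied constants are absolute, unless indicated. Put $\beta(\epsilon)=\epsilon^{-2}\log(1+\epsilon\sqrt{k\log k})$. The function $\epsilon\beta(\epsilon)$ decreases and $\epsilon^2\beta(\epsilon)$ increases. Hence, for $C\ge1$ and $\epsilon\le1$,
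$$\beta(C\epsilon)\le\frac{\beta(\epsilon)}C,\qquad \beta(\epsilon/C)\le C^2\beta(\epsilon),\qquad \beta(\epsilon)\ge\frac{\log k}{2\epsilon}.\tag{1}$$

### 1.2. Prior Work

Three known techniques give $(1+\epsilon)$-approximate memberships when each party applies them to its own columns. PCA keeps $\lceil k/\epsilon\rceil$ coordinates (Cohen et al., 2015). Random projection keeps $O(\epsilon^{-2}\log(k/\epsilon))$ coordinates (Makarychev et al., 2019). The refinement argument of Feldman et al. (2013), which subdivides clusters until little more can be gained, gives a grid with $K=k^{O(1/\epsilon^2)}$.

| Method | Ratio | Communication per point per party |
|---|---|---|
| Grid (Ding et al., 2016) | $9+\epsilon$ | $\lceil\log_2k\rceil$ bits |
| PCA | $1+\epsilon$ | $O(k/\epsilon)$ words |
| Random projection | $1+\epsilon$ | $O(\epsilon^{-2}\log(k/\epsilon))$ words |
| Refinement | $1+\epsilon$ | $O(\epsilon^{-2}\log k)$ bits |
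| Theorems 1 and 2 | $1+\epsilon$ | $\Theta(\epsilon^{-2}\log(1+\epsilon\sqrt{k\log k}))$ bits |

*Table 1. Terms that do not grow with $n$ are omitted.*

The lower bounds $\Omega(nT)$ of Ding et al. (2016) and $\Omega(n)$ of Huang et al. (2022), the latter for coresets, do not grow with $1/\epsilon$. The closest lower bound is due to Dexter et al. (2023). For $k$-means with memberships in turnstile streams, they show that $\tilde O(n/\epsilon^2+dk/\epsilon)$ bits suffice and $\tilde\Omega(n/\epsilon+dk/\epsilon)$ are necessary. They reach $\tilde\Omega(n/\epsilon^2)$ for algorithms that can also evaluate the cost of given centers.

**Other Related Work.** Curtin et al. (2020) use the grid for relational data. Alon and Klartag (2017) show that describing the inner products of a unit vector with $N\ge4/\epsilon^2$ fixed unit vectors, within $\epsilon$, takes $\Theta(\epsilon^{-2}\log(2+\epsilon^2N))$ bits. Our bound has a similar shape, but here the relevant directions are centers that the sender does not know.

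### 1.3. Our Contributions

We show that $\exp(O(\beta(\epsilon)))$ suitably chosen local clusters suffice (Section 2), and that the same messages serve constrained variants of $k$-means (Section 3). We then prove a matching lower bound for all deterministic one-round protocols (Section 4.1). The optimal rate is therefore:

- $\Theta(\sqrt{k\log k}/\epsilon)$ when $k\log k\le\epsilon^{-2}$;
- $\Theta(\epsilon^{-2}\log\log(1/\epsilon))$ at $k=\lceil\epsilon^{-2}\rceil$;
- $\Theta(\epsilon^{-2}\log k)$ when $k\ge\epsilon^{-2.01}$.

Section 4.2 treats randomized protocols through a construction from linear codes. It raises the term $n/\epsilon$ of Dexter et al. to $n/\epsilon^2$ for algorithms that only output a clustering.

Our algorithm also sends $Kd$ words for the centers, and its running time is polynomial only for constant $k$ and $\epsilon$. Its purpose is to determine the rate.

## 2. $(1+\epsilon)$-Approximation

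Running $K$-means locally with a larger $K$ does not work. Let $k=2$, and give two parties the same $2K$ points $(e_j,\pm a)$, where $j\in[K]$ and $0<a^2<1/2$. A cluster of $r$ points has sum of squares at least $2a^2(r-1)$, with equality only for singletons and for pairs with the same $j$. So both parties choose these pairs. A 2-partition of the grid then has sum of squares at least $2Ka^2+2(K-2)$ per party, whereas splitting by sign gives $2(K-1)$. The ratio approaches $3/2$ as $K\to\infty$ and $a^2\to1/2$.

We ask instead for the following property. Call $G$ an *$\epsilon$-summary* of $X$ if there is $\Delta\ge0$ such that every $k$-partition $\Pi$ satisfies
$$|\mathrm{cost}_G(\Pi)+\Delta-\mathrm{cost}_X(\Pi)|\le\epsilon\,\mathrm{cost}_X(\Pi),\qquad \|\Pi(X-G)\|^2\le\epsilon\,\mathrm{cost}_X(\Pi).\tag{2}$$
The offset $\Delta$ is as in Feldman et al. (2013) and Cohen et al. (2015).

**Lemma 1.** *For every $X$ and $\epsilon\in(0,1)$, there is a partition $Q$ with $\exp(O(\beta(\epsilon)))$ clusters such that $QX$ is an $\epsilon$-summary of $X$, with $\Delta=\|X-QX\|^2$.*

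**Algorithm 1** FINE-GRID

1. Party $l$ finds a partition $Q_l$ of $P_l$ as in Lemma 1, and sends its memberships and cluster means.
2. The server forms $G=(Q_1P_1,\dots,Q_TP_T)$. The rows of $G$, with their multiplicities, are the weighted grid.
3. The server runs a centralized algorithm $\mathcal A$ on $G$. It outputs the resulting partition $\Pi$ and the means of its clusters in $G$.

**Theorem 1.** *If $\mathcal A$ has approximation ratio $\lambda$, then FINE-GRID has ratio $\lambda(1+\epsilon)^2/(1-\epsilon)$. It uses $K=\exp(O(\beta(\epsilon)))$ clusters per party, and sends $O(Tn\beta(\epsilon))$ bits and $Kd$ words. With a PTAS for $\mathcal A$ and $\epsilon$ rescaled, the ratio is $1+\epsilon$.*

*Proof.* The costs and squared norms in (2) add over blocks of columns, so $G$ is an $\epsilon$-summary of $P$. The output has cost
$$\|P-\Pi G\|^2=\mathrm{cost}_P(\Pi)+\|\Pi(P-G)\|^2\le(1+\epsilon)\,\mathrm{cost}_P(\Pi).$$
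Let $\Pi^*$ be optimal for $P$. Since $\Delta\ge0$,
$$(1-\epsilon)\mathrm{cost}_P(\Pi)\le\mathrm{cost}_G(\Pi)+\Delta\le\lambda(\mathrm{cost}_G(\Pi^*)+\Delta)\le\lambda(1+\epsilon)\mathrm{cost}_P(\Pi^*).\qquad\square$$

### 2.1. The Local Clustering

Let $\Pi_0$ be an optimal $k$-partition of $X$, and put $M=\Pi_0X$ and $Z=X-M$. If $Z=0$, take $Q=\Pi_0$. Otherwise scale so that $\|Z\|=1$. Every $k$-partition then has cost at least 1.

A *test* is a matrix
$$W=\pm\frac{\sigma(M-\Pi X)}{2\sqrt{\mathrm{cost}_X(\Pi)}},$$
where $\Pi$ is a $k$-partition and $\sigma$ permutes the rows within each cluster of $\Pi_0$. By the triangle inequality, $\|W\|\le1$. Let $\mathcal W$ be the convex hull of the tests. The main step is the next lemma, proved in Section 2.2.

**Lemma 2.** *For every $H\in\mathcal W$ and $\delta\in(0,1]$, some matrix $\hat H$ with $\exp(O(\beta(\delta)))$ distinct rows has $\|H-\hat H\|\le\delta$.*

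We apply it through a halving argument of the kind used for the duality of entropy numbers (Bourgain et al., 1989).

*Proof of Lemma 1.* Put $\epsilon_j=\epsilon2^{-j/2}$, $\delta_j=2\epsilon2^{j/2}$ and $Y_0=Z$. Suppose that $\|Y_j\|\le2^{-j}$ and $\delta_j\le1$. Let $t_j=4^{-j}/(4\epsilon_j)$, and let $t_jH_j$ be the point of $t_j\mathcal W$ nearest to $Y_j$. For every test $W$, the optimality condition gives
$$t_j\langle Y_j-t_jH_j,W\rangle\le\langle Y_j-t_jH_j,t_jH_j\rangle\le\|Y_j\|^2/4\le t_j\epsilon_j .$$
Take $\hat H_j$ from Lemma 2 with accuracy $\delta_j$, and set $Y_{j+1}=t_j(H_j-\hat H_j)$. Then $\|Y_{j+1}\|\le t_j\delta_j=2^{-j-1}$.

Stop at the first $j$ with $\delta_j>1$. There $\|Y_j\|\le4\epsilon^2$. With $\hat Z=\sum t_j\hat H_j$, we obtain
$$|\langle Z-\hat Z,W\rangle|\le\sum\epsilon_j+4\epsilon^2\le8\epsilon\qquad\text{for all }W\in\mathcal W.\tag{3}$$
By (1), $\sum\beta(\delta_j)=O(\beta(\epsilon))$. So $\hat Z$ has $\exp(O(\beta(\epsilon)))$ distinct rows.

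Let $Q$ be the common refinement of $\Pi_0$ and the partition by rows of $\hat Z$. While some $k$-partition $\Pi$ has $\|\Pi(X-QX)\|^2>\epsilon$, refine $Q$ by $\Pi$. Each step lowers $\|X-QX\|^2\le1$ by more than $\epsilon$. The number of clusters thus grows by a factor of at most $k^{1/\epsilon}$, which (1) allows.

Put $R=X-QX=(I-Q)(Z-\hat Z)$. The projection $Q$ is the average of the permutations within its clusters, so $QW\in\mathcal W$ for every test $W$. Hence (3) gives $|\langle R,W\rangle|\le16\epsilon$. Since $R$ is orthogonal to $M$ and to $QX$,
$$\mathrm{cost}_X(\Pi)-\mathrm{cost}_{QX}(\Pi)-\|R\|^2=2\langle M-\Pi X,R\rangle+\|\Pi R\|^2.\tag{4}$$
We have $\|\Pi R\|^2\le\epsilon$, so the right side is at most $64\epsilon\sqrt{\mathrm{cost}_X(\Pi)}+\epsilon\le65\epsilon\,\mathrm{cost}_X(\Pi)$ in absolute value. Rescaling $\epsilon$ finishes the proof. $\square$

### 2.2. Compressing an Average of Tests

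We need two standard facts.

**Fact 1** (Maurey; see Pisier, 1981). *If a random vector has mean $h$ and second moment at most $r^2$, then the average of $s$ independent copies has expected squared distance at most $r^2/s$ from $h$.*

**Fact 2** (Sudakov's inequality; see Ledoux & Talagrand, 1991). *The image of a Euclidean unit ball under a linear map of Hilbert–Schmidt norm 1 can be covered by $\exp(O(\eta^{-2}))$ balls of radius $\eta$.*

Fact 1 alone describes a row by $\delta^{-2}$ cluster labels. We will spell out only $q$ labels, and use them to predict the effect of the others.

*Proof of Lemma 2.* By (1), error $O(\delta)$ is enough. By Fact 1, we may assume that $H$ is an average of $s=\lceil\delta^{-2}\rceil$ tests. For the $i$-th test, let $\theta_i=\pm1/(2\sqrt{\mathrm{cost}_X(\Pi_i)})$ be its coefficient, and let $A_i(x)$ be the cluster that it assigns to row $x$ after the permutation. Each cluster $A$ is assigned to exactly $|A|$ rows. Then $H=U-V$, where
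$$U_x=\frac1s\sum_i\theta_i\operatorname*{mean}_{y\in A_i(x)}(M_x-M_y),\qquad V_x=\frac1s\sum_i\theta_i\operatorname*{mean}_{y\in A_i(x)}Z_y .$$

**Scales.** Define $\omega_y=1+|Z_y|^2$, $u_A=\frac1k+\frac1n\sum_{y\in A}\omega_y$, and
$$a_i(x)=\frac{n\,u_{A_i(x)}}{|A_i(x)|},\qquad b_i(x)=\theta_i^2\operatorname*{mean}_{y\in A_i(x)}|M_x-M_y|^2 .$$
We have $\mathbb E_xa_i=\sum_Au_A\le3$. Also $\mathbb E_xb_i=2\theta_i^2\mathrm{cost}_M(\Pi_i)\le2$, because $\sqrt{\mathrm{cost}_M}\le\sqrt{\mathrm{cost}_X}+1$.

The function $\phi=\max_i\sqrt{a_i+b_i}$ takes at most $sk^2$ values, and $\mathbb E_x\phi^2\le5s$. Given a function between $0$ and $s\phi$ with mean square $O(1)$, we *round it up* to a positive multiple of $\phi/s$. The result still has mean square $O(1)$, and it takes at most $s^3k^2=\exp(O(\beta(\delta)))$ values. We may therefore treat each rounded value separately, and approximate each row within $O(\delta)$ times its value.

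Let $\rho$ be the rounding of $(\frac1s\sum_i(a_i+b_i))^{1/2}$.

**The matrix $U$.** Fix the value of $\rho$ and the $\Pi_0$-cluster of $x$. Then $U_x/\rho$ lies in the convex hull of $0$ and at most $2k$ fixed unit vectors, the directions of $\pm(M_x-M_y)$. By Fact 1, it is within $\delta$ of an average of $s$ of these vectors. The logarithm of the number of such averages is at most
$$\log\binom{s+2k}{s}\le s\log\Bigl(1+\frac{2k}s\Bigr)+2k\log\Bigl(1+\frac s{2k}\Bigr)=O\Bigl(s\log\bigl(1+\sqrt{k/s}\bigr)\Bigr)=O(\beta(\delta)).$$

**The matrix $V$ when $\delta^2k\log k\le1$.** Let $q=\lceil\sqrt{k/\log k}/\delta\rceil$, so that $q\le2s\le s^2$. Work in $L^2([n])$ with the uniform probability measure. Put
$$f_{i,x}=\frac{\theta_in}{|A_i(x)|}\mathbf 1_{A_i(x)},\qquad f_x=\frac1s\sum_if_{i,x},\qquad \Phi f=\mathbb E_yf(y)Z_y .$$
Then $V_x=\Phi f_x$, the map $\Phi$ has Hilbert–Schmidt norm 1, and $\mathbb E_x\|f_{i,x}\|^2\le k$.

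By Fact 1 there are $q$ indices, the same for all $x$, whose average $f'_x$ satisfies $\mathbb E_x\|f_x-f'_x\|^2\le k/q$. The vector $\Phi f'_x$ takes at most $k^q$ values.

Let $\rho'$ be the rounding of $\sqrt{q/k}\,\|f_x-f'_x\|$, which is at most $\sqrt q\,\phi$. Apply Fact 2 with $\eta=\delta\sqrt{q/k}$. For each value of $\rho'$, the vector $\Phi(f_x-f'_x)$ is within $\rho'\delta$ of one of $\exp(O(k/(q\delta^2)))$ points. Finally,
$$q\log k+k/(q\delta^2)=O(\sqrt{k\log k}/\delta)=O(\beta(\delta)).$$

**The matrix $V$ when $\delta^2k\log k>1$.** Let $q=\lceil1/(\delta^2\log k)\rceil$. On $\Omega=([n]\times\{\pm\})\cup\{*\}$, define vectors $v$ and a probability measure $\mu$ by
$$v(y,\pm)=\pm Z_y/\omega_y,\quad v(*)=0,\qquad\mu(y,\pm)=\omega_y/(5n),\quad\mu(*)=1/5 .$$
For a cluster $A$ of test $i$, let $\nu_{i,A}$ give mass $|\theta_i|\omega_y/(nu_A)$ to $(y,\operatorname{sign}\theta_i)$ for each $y\in A$, and its remaining mass to $*$. Let $\mathcal N$ consist of these measures and the point mass at $*$. Then $|\mathcal N|\le sk+1$, and $\nu\le5k\mu$ for every $\nu\in\mathcal N$.

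Under $\nu_{i,A_i(x)}$, the vector $v$ has mean $\theta_i\operatorname{mean}_{A_i(x)}Z/a_i(x)$ and second moment at most $1/a_i(x)$. Let $\pi_x$ be the mixture that gives these measures the weights $a_i(x)/(s\rho(x)^2)$, and puts the rest on $*$. Then
$$V_x=\rho^2\,\mathbb E_{\pi_x}v,\qquad\mathbb E_{\pi_x}|v|^2\le\rho^{-2}.$$
Let $E_x\subseteq\Omega^s$ be the set of samples for which $\rho^2$ times the average of $v$ is within $2\rho\delta$ of $V_x$. By Fact 1 and Markov's inequality, $\pi_x^{\otimes s}(E_x)\ge3/4$.

We predict $\pi_x$ by a version of Laplace's add-one rule. Draw $\nu_0,\dots,\nu_q\in\mathcal N$ independently with the mixture weights, and set
$$S=\frac{5k\mu+\nu_1+\dots+\nu_q}{5k+q}.$$
At every point of $\Omega$, with the convention $0/0=0$, exchangeability gives
$$\mathbb E\frac{\pi_x}{S}=\mathbb E\frac{\nu_0}{S}\le(5k+q)\,\mathbb E\frac{\nu_0}{\nu_0+\dots+\nu_q}\le\frac{5k+q}{q+1}=:D .$$
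So some choice of $\nu_1,\dots,\nu_q$ has $\sum_\Omega\pi_x^2/S\le D$. Fix such a choice for each $x$. By Cauchy–Schwarz, $S^{\otimes s}(E_x)\ge D^{-s}/2$.

Consider the rows with given $\rho$ and $S$. If two of their vectors $V_x$ are more than $4\rho\delta$ apart, their sets $E_x$ are disjoint. These vectors therefore have a $4\rho\delta$-net of size at most $2D^s$.

There are at most $(sk+1)^q$ choices of $S$, and $s\le k\log k+1$. The logarithm of the total count for one value of $\rho$ is thus
$$O(q\log k+s\log D)=O\bigl(\log k+\delta^{-2}\log(1+5\delta^2k\log k)\bigr)=O(\beta(\delta)).\qquad\square$$

## 3. Other Results

### 3.1. Constrained $k$-Means Clustering

Suppose that only some $k$-partitions are feasible, for example those obeying size or color constraints. The server treats $G$ as $n$ individual points and runs a $\lambda$-approximation for the constrained problem. Since (2) holds for every $k$-partition, the proof of Theorem 1 is unchanged. The parties need not know the constraint.

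### 3.2. Running Time

For constant $k$ and $\epsilon$, a summary with $\exp(O(\beta(\epsilon)))$ distinct rows can be found in deterministic polynomial time. This is all that the ratio and communication bounds of Theorem 1 require.

We first follow Feldman et al. (2013). For $j=1,\dots,\lceil\epsilon^{-2}\rceil+1$, compute a $(1+\epsilon^2)$-approximate $k^j$-partition $Q_j$ by trying averages of $\lceil\epsilon^{-2}\rceil$ rows as centers (Inaba et al., 1994). Choose $j$ to minimize $\mathrm{cost}_X(Q_j)-\mathrm{cost}_X(Q_{j+1})$. Refining $Q_j$ by any $k$-partition then gains at most $3\epsilon^2\mathrm{OPT}$, where $\mathrm{OPT}$ is the optimal $k$-means cost. Identity (4), with $Q_jX$ in place of $M$, shows that $X'=Q_jX$ is an $O(\epsilon)$-summary.

The matrix $X'$ has a constant number of distinct rows. Up to exchanging equal rows, a pair $(Q,\Pi)$ is therefore described by a table of counts of constant size. Enumerating these tables finds a partition as in Lemma 1 for $X'$. By (2), an $\epsilon$-summary of $X'$ is an $O(\epsilon)$-summary of $X$.

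## 4. Lower Bound

We bound the message of one party, Alice, against a second party, Bob, whose data the server may see for free. All other parties hold zeros. Any party can play Alice, and a message depends only on its sender's input and the coins. The worst-case total is therefore at least $T$ times the bound for Alice.

The bounds hold for arbitrarily large $n$, with the number of columns per party depending only on $k$ and $\epsilon$. An instance for $k'<k$ centers extends to $k$ centers: Bob adds $k-k'$ remote points, which every good solution must isolate.

### 4.1. Deterministic Protocols

**Theorem 2.** *There is $\epsilon_0>0$ such that, for all $k,T\ge2$ and $\epsilon\le\epsilon_0$, every deterministic one-round $(1+\epsilon)$-approximation sends $\Omega(Tn\beta(\epsilon))$ bits. In particular, a grid of cluster means needs $K=\exp(\Omega(\beta(\epsilon)))$, whatever deterministic rule selects the local clusters.*

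The first step turns a difference between cluster means into a difference between good solutions.

**Lemma 3.** *Let $X$ and $X'$ have rows of length at most 1. Split the rows into sets $A_j,B_j,C_j$ ($j\in[r]$) of equal size. Put $\psi_j(X)=|a_j-b_j|^2-|b_j-c_j|^2$, where $a_j,b_j,c_j$ are the means of these sets in $X$. For an absolute constant $C_0$, if*
$$\frac1r\sum_j|\psi_j(X)-\psi_j(X')|>C_0\epsilon,$$
*then there is a column $Y$ such that no $2r$-partition is $(1+\epsilon)$-approximate for both $(X,Y)$ and $(X',Y)$.*

*Proof.* Bob places $r$ sites very far apart on a line. At site $j$ he puts $A_j,B_j,C_j$ at offsets $-y_j,0,y$. Here $y$ is a large constant and $y_j^2=y^2-(\psi_j(X)+\psi_j(X'))/2$. We measure costs with each of the $3r$ sets having total weight 1.

The average of the two costs of a partition is its cost on $X^*=(X/\sqrt2,X'/\sqrt2,Y)$. Consider an optimal partition of $X^*$. No cluster meets two sites. A site costs at least $(y+y_j)^2/2$ with one cluster, and at most $y^2/2+3$ with two. For large $y$ the first amount exceeds twice the second, so every site gets exactly two clusters.

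As $y\to\infty$, the offsets of the two centers at a site, divided by $y$, approach an optimal 2-means solution of $\{-1,0,1\}$. The convergence is uniform, since the other coordinates are bounded. These solutions are $(-\frac12,1)$ and $(-1,\frac12)$. Every point goes to its nearest center, so for a large absolute $y$ the site is split as $\{A_j\cup B_j,C_j\}$ or $\{A_j,B_j\cup C_j\}$.

On $(X,Y)$, the first split costs $(\psi_j(X)-\psi_j(X'))/4$ more than the second. On $(X',Y)$ the difference is reversed. Hence the two costs of any partition sum to at least
$$\mathrm{OPT}+\mathrm{OPT}'+\tfrac14\sum_j|\psi_j(X)-\psi_j(X')| .$$
Since $\mathrm{OPT}+\mathrm{OPT}'\le r(y^2+6)$, we can take $C_0=4(y^2+6)$. $\square$

*Proof of Theorem 2.* **Parameters.** Let $\epsilon'=27C_0\epsilon\le1$ and $L=\lfloor\log_2k\rfloor$. Take the least positive $t\equiv L\pmod2$ such that $s=2^{L-t}$ satisfies $t/(Ls)\ge\epsilon'^2$. The value $t=L$ qualifies. Put
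$$J=\bigl\lfloor\sqrt{t/(Ls)}/\epsilon'\bigr\rfloor,\qquad m=JsL .$$
If $t\le2$, then $m\ge\sqrt{tLs}/(2\epsilon')=\Omega(\sqrt{k\log k}/\epsilon)$. If $t\ge3$, minimality gives $m\ge Ls>(t-2)/(4\epsilon'^2)$, while $t2^t\ge\epsilon'^2L2^L$ gives $t=\Omega(\log(1+\epsilon\sqrt{k\log k}))$. In both cases $m=\Omega(\beta(\epsilon))$.

**Inputs.** Alice's $m$ columns are indexed by a layer in $[J]$, a block in $[s]$ and a position in $[L]$. For large, sufficiently divisible $N$, she has three kinds of rows.

- There are $2N$ fixed *anchors*, divided equally among the blocks. Those of one block run equally often through $\{\pm1\}^{JL}/\sqrt{JL}$ on the columns of that block, and vanish elsewhere.
- There are $N$ *queries* $\xi_x/\sqrt m$ with $\xi_x\in\{\pm1\}^m$. In every layer and block, each string of $\{\pm1\}^L$ occurs in exactly $N/2^L$ queries.
- There are $3N$ zero rows.

There are $2^{(1-o(1))Nm}$ choices of $\xi$, while a Hamming ball of radius $Nm/4$ has at most $2^{0.82Nm}$ elements. If Alice always sends at most $Nm/10$ bits, then two inputs $\xi,\xi'$ at distance at least $Nm/4$ share a message. Call their matrices $X,X'$.

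Fix a layer in which they differ in at least $NsL/4$ places. Let $e(x,a)$ count the differences of query $x$ in block $a$ of this layer.

**The sets.** Split $[L]$ into $t$ intervals of odd length, each at most $3L/t$. Choose independent uniform $u_a\in\{\pm1\}^L$ for $a\in[s]$. For $\tau\in\{\pm1\}^t$, obtain $u_a^\tau$ by multiplying the $b$-th interval of $u_a$ by $\tau_b$. The sites are the $r=2^{L-1}$ pairs $(a,\tau)$ with $\tau_1=1$.

Query $x$ *matches* $(a,\tau)$ if $\xi_x$ equals $u_a^\tau$ in block $a$ of the fixed layer. It is *assigned* to a site if that is its only match. It matches some site of a given block with probability $1/(2s)$, independently over blocks. So it is assigned within that block with probability at least $1/(4s)$. Fix $u$ so that the sum of $e(x,a)$ over the assignments is at least $NL/16$.

Give an anchor of block $a$ the label $(a,\tau)$, where $\tau_b=1$ if its signs in the fixed layer agree with $u_a$ on most of interval $b$, and $\tau_b=-1$ otherwise. Each label has $h=N/r$ anchors. For odd $\ell$, the correlation of one of $\ell$ random signs with their majority is $2^{1-\ell}\binom{\ell-1}{(\ell-1)/2}\ge1/\sqrt{2\ell}$. The mean $\mu$ of the anchors labeled $(a,\tau)$ is therefore supported on block $a$ of the fixed layer and has the signs of $u_a^\tau$. Its entries there have size at least $\kappa/\sqrt{JL}$, where $\kappa=\sqrt{t/(6L)}$.

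At site $j=(a,\tau)$, put the anchors labeled $(a,\tau)$ and the assigned queries, at most $h/2$ of them, into $A_j$. Divide the anchors labeled $(a,-\tau)$ into two identical halves, one for $B_j$ and one for $C_j$. Distribute the unassigned queries among the sets $C_j$, at most $h$ to each. Fill all sets to size $2h$ with zero rows.

**The difference.** Let $d_j$ and $\bar d_j$ be the sums of the query rows in $A_j$ and $C_j$, divided by $2h$. The three means are $\mu/2+d_j$, $-\mu/4$ and $-\mu/4+\bar d_j$. Thus
$$\psi_j(X)=|\tfrac34\mu+d_j|^2-|\bar d_j|^2 .$$
Exchanging the two anchor labels of the site negates $\mu$ and changes nothing else. For one of the two choices, $|\psi_j(X)-\psi_j(X')|\ge\frac32\langle\mu,d_j-d'_j\rangle$. An assigned query contributes at least $\kappa\,e(x,a)/(hJL\sqrt s)$ to this inner product. Hence
$$\frac1r\sum_j|\psi_j(X)-\psi_j(X')|\ge\frac{3\kappa}{32J\sqrt s}>\frac{\epsilon'}{27}=C_0\epsilon .$$
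By Lemma 3, the server fails on $(X,Y)$ or on $(X',Y)$. So Alice needs more than $Nm/10=\Omega(n\beta(\epsilon))$ bits.

On her inputs, $K$ cluster means can be described exactly with $O(Km\log n)=o(n)$ bits. This gives the claim about grids. $\square$

### 4.2. Randomized Protocols

In the proof above, Bob's input was chosen after Alice's message, which is not possible against a randomized protocol. We now build instances in which many points are nearly tied between two clusters, and the centers barely move however the ties are broken.

**Theorem 3.** *There are absolute constants $k_0$ and $C$ such that, for $T\ge2$, every randomized one-round $(1+\epsilon)$-approximation sends*

1. *$\Omega(Tn\sqrt k/\epsilon)$ bits, if $k\ge k_0$ and $\epsilon\le k^{-k}$;*
2. *$\Omega_r(Tn\,\epsilon^{-2+2/(r+1)})$ bits, if $r\ge2$ is a fixed integer, $\epsilon$ is small enough and $k\ge\epsilon^{-r}$;*
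3. *$\Omega(Tn/\epsilon^2)$ bits, if $\epsilon$ is small enough and $k\ge\exp(C\log^2(1/\epsilon))$.*

*Without the factor $T$, the same bounds hold for the space of one-pass turnstile algorithms that output memberships.*

Put $Q_0=2^{12}$. An *$(m_0,w,q)$-system* is a binary linear code, written in $\{\pm1\}^{m_0}$, together with a family of $w$-subsets of $[m_0]$ called *flats*. For a uniform codeword we require the following.

- **(a)** Its coordinates are unbiased and pairwise independent.
- **(b)** Its restriction to any flat takes $q$ equally likely values. Given this restriction, the other coordinates have mean zero and covariance at most $2I$.
- **(c)** For a uniform flat $\ell$, the eigenvalues $\lambda_j$ of $S=\frac{m_0}w\mathbb E\,\mathbf 1_\ell\mathbf 1_\ell^\top$ satisfy $\sum_j(\lambda_j-Q_0)_+\le m_0/Q_0$.

By (a), the coordinates of a flat are orthogonal functions on $q$ values, so $w\le q$.

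**Lemma 4.** *There are absolute constants $c\in(0,\frac12)$ and $C_1$ with the following property. Suppose that an $(m_0,w,q)$-system exists with $\sqrt w\ge C_1\log q$. If $k\ge2q$ and $\epsilon\le c\sqrt w/m_0$, then Alice must send $\Omega(n\sqrt w/\epsilon)$ bits.*

*Proof.* We may take $k=2q$. Use $\lfloor2c\sqrt w/(m_0\epsilon)\rfloor\ge2$ independent copies of the code, of total length $m=\Omega(\sqrt w/\epsilon)$. Put
$$f=w/m,\qquad g=\sqrt w/m,\qquad\theta=\min(1,q/m).$$
Then $f\le\theta$ and $\epsilon\le2cg$. The *mass* of a set of rows is its size divided by $n$.

**Inputs.** Each row $x$ has a fixed codeword $z_x\in\{\pm1\}^m$ and a type in $\{1,2,3\}$, with all combinations equally frequent. Alice holds $Z+\Xi$, where $Z_x=z_x/\sqrt m$ and $\Xi_x=\xi_x/\sqrt m$. The $\xi_x$ are independent and uniform in $\{\pm1\}^m$.

Independently, Bob picks a uniform pair of flats $\ell,\ell'$ in different copies. Group the rows of types 1 and 3 by the restriction of $z_x$ to $\ell$. Group those of types 2 and 3 by its restriction to $\ell'$. This gives $2q$ *classes*, each of mass $2/(3q)$. Two classes from different flats meet in mass $1/(3q^2)$.

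For a class $F$, let $c_F$ be the common restriction of its rows $Z_x$, padded with zeros. Thus $|c_F|^2=f$. Bob's row is $Y_x=y\sum_{F\ni x}e_F$, where the $e_F$ are coordinate vectors and $y=\lceil13\sqrt{\theta m}\rceil/\sqrt m$. So $169\theta\le y^2\le196\theta$, and all entries are integers after scaling by $\sqrt m$.

Minimizing the cost means maximizing $\mathrm{val}(\Pi)=\|\Pi(Z+\Xi)\|^2+\|\Pi Y\|^2$. The optimal cost is at most $4+2y^2\le400$.

**A good solution.** Use the centers $(c_F,ye_F)$, and send $x$ to a class $F\ni x$ that maximizes $\langle\Xi_x,c_F\rangle$. The value is at least $y^2+f+2\mathbb E_x\langle\Xi_x,c_F\rangle$. For a row of type 3, the expectation of $2\langle\Xi_x,c_F\rangle$ is $1/m$ times the expected absolute sum of $2w$ random signs. By Khintchine's inequality, this is at least $g$. For the other types it is zero. So, with probability $1-o(1)$ as $n\to\infty$,
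$$\max_\Pi\mathrm{val}(\Pi)\ge y^2+f+g/4.\tag{5}$$

**An arbitrary solution.** Fix a $2q$-partition $\Pi$. For a cluster $A$ of mass $p_A$, let $F(A)$ be a class containing the largest fraction $1-\delta_A$ of $A$. Call the rows of $A\cap F(A)$ *good* and the other rows of $A$ *bad*. The bad rows have mass $\delta=\sum_Ap_A\delta_A$. Let $W_x=c_{F(A)}$ on the good rows of $A$, and $W_x=0$ on bad rows.

We first bound Bob's part. The squared mean of $Y/y$ on $A$ is the expected number of classes shared by two independent rows of $A$. Put $\eta=1/(3q^2p_A)$. The two rows share two classes with probability at most $\eta$. Exactly one of them is good with probability $2\delta_A(1-\delta_A)$, and the probability that this happens and they share a class is at most $2\eta$.

The expected number is therefore at most $1-2\delta_A(1-\delta_A)+3\eta$. It is also at most $2(1-\delta_A)$, since each row is in at most two classes. Using the first bound when $\delta_A\le3/4$ and the second otherwise, we get
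$$\|\Pi Y\|^2\le y^2(1-\delta/2+2/q).\tag{6}$$

For Alice's part, write $E=\Pi Z-W$ as
$$E=\Pi(Z\mathbf 1_{\rm good}-W)+(\Pi W-W)+\Pi(Z\mathbf 1_{\rm bad}).$$
By (b) and Cauchy–Schwarz, each cluster contributes at most $\frac2{3q}\cdot\frac2m$ to the squared norm of the first term. The second term has squared norm at most $f\delta$. The third has squared norm at most $\delta$, and by (a) also at most $\sum_A\delta_A/m$.

We claim that $\sum_A\delta_A\le12q\delta$. Call a cluster large if its mass is at least $1/(6q)$. The large clusters contribute at most $6q\delta$. If there are $u$ other clusters, then at least $u$ classes are not $F(A)$ for any large $A$. Their rows of types 1 and 2 have mass at least $u/(3q)$. At least $u/(6q)$ of this mass lies in large clusters and is bad. Hence $u\le6q\delta$, which proves the claim. Consequently
$$\|E\|^2\le8/m+39\theta\delta.\tag{7}$$
Since $\langle c_F,Z_x\rangle\le f$ always, we have $\langle\Pi W,Z\rangle\le f(1-\delta)=\|W\|^2$. Thus $\langle W,E\rangle\le0$ and $\|\Pi Z\|^2\le f+\|E\|^2$.

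With probability $1-o(1)$, no vector occurs more than $2n2^{-m}$ times among the $\xi_x$. If $e$ is the mean of $\Xi$ on a set of mass $p$, Jensen's inequality then gives $\exp(m|e|^2)\le\frac2p\exp(m|e|^2/2)$. Let $\Pi'$ split each cluster into its good and bad parts. It has at most $4q$ parts, so $\|\Pi'\Xi\|^2\le2\log(8q)/m$.

As $E$ is constant on these parts, $2\langle E,\Xi\rangle\le\|E\|^2+\|\Pi'\Xi\|^2$. Therefore
$$\|\Pi(Z+\Xi)\|^2\le f+2\langle W,\Xi\rangle+2\|E\|^2+4\log(8q)/m .$$
Add (6) and use (7). The terms in $\delta$ have a nonpositive sum, so
$$\mathrm{val}(\Pi)\le y^2+f+2\langle W,\Xi\rangle+O(\log q)/m.\tag{8}$$
For small $c$ and large $C_1$, (5) and (8) show that the server's output satisfies $\langle W,\Xi\rangle\ge g/10$ with probability at least $1/2$.

**Information.** Suppose that Alice sends at most $\gamma nm$ bits in expectation, where $\gamma>0$ is constant. Let $\Lambda$ consist of all coins, her message, and one bit for each possible pair $(\ell,\ell')$ recording whether $\langle W,\Xi\rangle\ge g/10$ for that pair. The number of pairs does not depend on $n$, so $I(\xi;\Lambda)\le2\gamma nm$ for large $n$.

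Let $v_x$ be the entrywise product of $z_x$ and $\mathbb E[\xi_x\mid\Lambda]$, and let $B=\mathbb E_x\mathbb E\,v_xv_x^\top$. Then $0\preceq B\preceq I$. Pinsker's inequality and the independence of the signs give $\operatorname{tr}B\le4\gamma m$. The matrix $S$ of the combined code is block diagonal, so (c) gives $\operatorname{tr}(BS)\le m(4\gamma Q_0+1/Q_0)$.

Both $W$ and the recorded event are determined by $(\Lambda,\ell,\ell')$, and the flats are independent of $(\xi,\Lambda)$. Each $W_x$ is zero or the restriction of $Z_x$ to one of the two flats. Taking the expectation of $\langle W,\Xi\rangle$ on the recorded event, we find
$$\frac g{20}\le\frac2m\mathbb E_x\mathbb E|\langle v_x,\mathbf 1_\ell\rangle|\le\frac2m\sqrt{\frac wm\operatorname{tr}(BS)}\le2g\sqrt{4\gamma Q_0+1/Q_0}.$$
Since $Q_0>1600$, this forces $\gamma=\Omega(1)$. $\square$

*Proof of Theorem 3.* **Part 1.** Let $q$ be the largest power of two with $2q\le k$. Let $V$ be the $\mathbb F_2$-space of size $q$, and put $w=q-1$. The coordinates are the $m_0=w^w$ tensors $v_1\otimes\dots\otimes v_w$ with nonzero $v_i\in V$. Codewords are the evaluations of linear functionals on $V^{\otimes w}$. A flat fixes all factors but one.

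The tensors are distinct and nonzero, which gives (a). For (b), write the span of a flat as $V\otimes b_0$. A coordinate outside the flat is $a\otimes b$, with $b$ and $b_0$ linearly independent, so it stays unbiased. It can be conditionally correlated only with coordinates $a\otimes b+v\otimes b_0$. Such a tensor has matrix rank two unless $v\in\{0,a\}$. So each row of the conditional covariance has at most two nonzero entries, and (b) follows.

There are $m_0$ flats, and each meets $w(w-1)$ others, in one coordinate each. Thus $\operatorname{tr}S^2\le2m_0$, and (c) follows from $(\lambda-Q_0)_+\le\lambda^2/(4Q_0)$. Lemma 4 now applies for large $k$ and $\epsilon\le k^{-k}$.

**Parts 2 and 3.** Let $Q\ge Q_0$ be a power of two and $r\ge2$. The coordinates are the points $v\in\mathbb F_Q^r$. The codewords are $(-1)^{\operatorname{Tr}p(v)}$, where $p$ is a polynomial of degree at most two and $\operatorname{Tr}$ is the trace to $\mathbb F_2$. The flats are the affine hyperplanes. So
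$$m_0=Q^r,\qquad w=Q^{r-1},\qquad q\le Q^{r(r+1)/2}.$$
Adding a uniform affine function to $p$ proves (a). For the flat $\{h=0\}$, add $h$ times a uniform affine function. This preserves the restriction and makes the values off the flat uniform and pairwise independent, which proves (b). The matrix $S$ has unit diagonal and equal off-diagonal entries in $[0,1/Q]$, which gives (c).

Since $\log q=O(\log^2w)$, Lemma 4 applies when $w$ is large, $k\ge2q$ and $\epsilon\le cQ^{-(r+1)/2}$. For Part 2, fix $r$ and take the largest $Q$ satisfying the last condition. Then $2q\le\epsilon^{-r}$ and $\sqrt w=\Omega_r(\epsilon^{-(r-1)/(r+1)})$. For Part 3, fix $Q=Q_0$ and take the largest such $r$. Then $\sqrt w=\Omega(1/\epsilon)$ and $\log q=O(\log^2(1/\epsilon))$.

Finally, a streaming algorithm can read Alice's columns first. Its memory at that moment serves as her message. $\square$

## 5. Future Work

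The randomized one-round rate is not fully determined. Theorems 1 and 3 leave a factor $O(\sqrt{\log k})$ for large fixed $k$, a factor $O(\log k)$ for $k\ge\exp(C\log^2(1/\epsilon))$, and a polynomial gap when $k$ is a fixed power of $1/\epsilon$. It also remains open whether the local clusterings of Lemma 1 can be found in time polynomial in $n$, $d$, $k$ and $1/\epsilon$.
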